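# Constant-coefficient Sobolev metrics on shape graphs: missing geodesics and corners at bounded cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study invariant Sobolev metrics of integer order $n\ge2$ with positive constant coefficients on shape graphs of class $H^n$ in $\mathbb R^d$, $d\ge2$. If some edge is not a loop, then every source has a $C^{n-1}$-dense set of targets in its connected component to which no minimizing geodesic exists. This remains true modulo reparametrizations and rigid motions. We show that metric completeness, geodesic completeness and the existence of minimizing geodesics within each component are each equivalent to all edges being loops. For a single open curve, this answers two questions of Bauer, Maor and Michor in this setting. The proofs use an action of Lorentz boosts on curves that no term of order two or higher in the metric detects. The same action makes every piecewise $H^n$ immersion, including those with corners, a limit of a metrically bounded sequence of open curves. As an application, for loop-free sources, embedded targets and kernels that separate oriented varifolds, we determine when the cost of relaxed matching stays bounded as the fidelity weight tends to infinity.

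**Key words.** elastic shape analysis, shape graphs, Sobolev metrics, Hopf–Rinow theorem, varifold

**AMS subject classifications.** 58B20, 58D10, 49Q20, 53A04

## 1. Introduction

Elastic shape analysis compares two objects through the shortest deformation between them, measured with a Riemannian metric that ignores parametrization. Since the spaces involved are infinite dimensional, the existence of such a deformation has to be proved. For closed curves and Sobolev metrics of order $n\ge2$ with constant coefficients, the space is metrically and geodesically complete and minimizing geodesics exist [5, 6, 13].

Vessels, roots and neurons are better described by shape graphs, that is, by finitely many curves joined at their endpoints [1, 11]. Sukurdeep, Bauer and Charon [15] extended higher order Sobolev metrics to these objects and registered them using a varifold relaxation. Their existence theorems concern scale-invariant metrics, whereas all their experiments use constant coefficients.

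The difference matters because, with constant coefficients, a segment can be shrunk to a point along a path of finite length [2, Remark 2.7]. Bauer, Maor and Michor proved that vanishing length is the only source of incompleteness for open curves, and that minimizing geodesics exist below a distance threshold [3, Theorems 6.3 and 6.7]. They left open whether minimizing geodesics always exist, and whether the space is geodesically complete [3, Section 1.3]. Gelman and Maor [8, 9] have since determined the metric completion for real-valued curves. These results are compatible with a mild picture in which edges may disappear but the rest of the closed-curve theory survives.

### Contributions of the article

We show that this picture fails for every order $n\ge2$, every dimension $d\ge2$ and all positive coefficients.

Our main result, Theorem 5.1, concerns any graph with an edge that is not a loop. For every source, the $H^n$ targets that cannot be reached by a minimizing geodesic are $C^{n-1}$-dense in its connected component. The result holds with or without factoring out reparametrizations and rigid motions. It leads to a classification: each of the three Hopf–Rinow properties holds exactly when every edge is a loop (Theorem 5.3).

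The underlying reason is that an edge which comes close to collapsing can be reshaped very cheaply. Theorem 3.4 quantifies this by bounding distances through an integral of a negative power of the local regularity scale of the curve. The exponent is sharp for $n=2$. In particular, no order $n$ prevents corners from forming at bounded cost.

Finally, we apply this to the relaxed problem of [15]. For a loop-free source, an embedded target and a separating kernel, the cost stays bounded as the fidelity weight grows if and only if the source graph can be drawn along the target so as to cover it once (Theorem 4.2).

### Paper structure

Section 2 contains definitions and basic estimates. Section 3 studies bounded sets of open curves. Section 4 passes to shape graphs and treats the relaxed problem, and Section 5 treats the exact problem. Two technical lemmas are proved in the appendix.

## 2. Constant-coefficient metrics on curves and shape graphs

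### 2.1. Definitions

Throughout, $n\ge2$, $d\ge2$ and $a_0,\dots,a_n>0$ are fixed. Let $\operatorname{Imm}^n$ be the set of $c\in H^n([0,1],\mathbb R^d)$ whose derivative $c'=\partial_\theta c$ never vanishes. We write $ds=|c'|d\theta$, $\partial_s=|c'|^{-1}\partial_\theta$, $T=\partial_sc$ and $\ell_c=\int ds$. The metric is

$$G_c(h,h)=\sum_{i=0}^n a_i\int|\partial_s^ih|^2\,ds. \tag{2.1}$$

Let $\mathcal A$ be a finite directed multigraph with $K\ge1$ edges. An edge is a *loop* if its two ends are the same vertex. The space $\operatorname{Graph}^n(\mathcal A)$ consists of all $c=(c^1,\dots,c^K)\in(\operatorname{Imm}^n)^K$ in which endpoints belonging to the same vertex coincide. Only these linear constraints are imposed, so distinct vertices may occupy the same point.

The sum $\bar G$ of the metrics (2.1) over the edges is a smooth strong Riemannian metric [3, 15]. Paths are of class $H^1$ in time. We write $E=\int\bar G_c(\partial_tc,\partial_tc)\,dt$ for their energy and $\operatorname{dist}$ for the infimum of their lengths.

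Fix a group $\mathcal G$ of isometries generated by any selection, possibly empty, of the following four groups:

- orientation-preserving $H^n$ reparametrizations of the edges;
- relabelings of the edges that preserve $\mathcal A$;
- translations;
- rotations.

Set $\operatorname{dist}_{\mathcal G}(c_0,c_1)=\inf_{g\in\mathcal G}\operatorname{dist}(c_0,g\cdot c_1)$. A *minimizing geodesic modulo $\mathcal G$* is a path of this length from $c_0$ to some $g\cdot c_1$.

### 2.2. Basic estimates

Along a path of curves, put $h=\partial_tc$ and $b=\partial_sh$. Then

$$\partial_tc'=|c'|\,b,\qquad \partial_tT=b-(b\cdot T)T,\qquad |\partial_t\ell_c|\le\int|b|\,ds\le\sqrt{\ell_c\,G_c(h,h)/a_1}.$$

Thus $\sqrt{\ell_c}$ is Lipschitz with constant $1/(2\sqrt{a_1})$. Let $M(\theta)=\max_t|c'(t,\theta)|$. Integrating along a path of length $L$ gives

$$\int_0^1M\,d\theta\le \ell_{c(0)}+\iint|b|\,ds\,dt\le\Big(\sqrt{\ell_{c(0)}}+\frac{L}{2\sqrt{a_1}}\Big)^2. \tag{2.2}$$

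Repeated differentiation shows that

$$\partial_s^ih=Q_i\quad(i<n),\qquad \partial_s^nh=|c'|^{-n}\big(h^{(n)}-(T\cdot c^{(n)})\,b\big)+Q_n. \tag{2.3}$$

Each $Q_i$ is linear in $h,\dots,h^{(n-1)}$, with coefficients that are smooth functions of $c',\dots,c^{(n-1)}$ for $c'\neq0$.

Without its $a_0$ term, (2.1) is a metric on the connected space $\mathcal W=H^{n-1}([0,1],\mathbb R^d\setminus\{0\})$ of derivatives $v=c'$. We denote its distance by $\operatorname{dist}'$. Estimate (2.2) also holds for this metric. If the initial point of the curve is held fixed, then $\int|h|^2ds\le\ell_c^2\int|b|^2ds$. Hence the full length of such a path is bounded in terms of $\ell_{c(0)}$ and its length in $\mathcal W$.

We also recall what is known away from short edges.

**Lemma 2.1.** *Fix $c_0\in\operatorname{Graph}^n(\mathcal A)$ and $L,\eta>0$. Consider paths from $c_0$ of length at most $L$ along which all edges have length at least $\eta$.*

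1. *There is $C$ such that, at every point $c$ of such a path, $|(c^k)'|\ge C^{-1}$ for all $k$ and $C^{-1}\|h\|^2_{H^n}\le\bar G_c(h,h)\le C\|h\|_{H^n}^2$ for all $h$.*
2. *A sequence of such paths with bounded energy has a subsequence converging to a path weakly in $H^1([0,1],H^n)$, and in $C^1$ at each time. The energy on each time interval is lower semicontinuous along this subsequence.*

Indeed, the edge lengths stay in a compact subset of $(0,\infty)$, so $\bar G$ is comparable to the scale-invariant metric. Part 1 is then [15, Lemma 2.2]. Part 2 follows from part 1 and the semicontinuity established in [5, proof of Theorem 5.2] and [3, Section 5.5]. The lemma is needed only for Theorem 5.3.

## 3. Bounded sets of open curves

### 3.1. Boosts and shears

Fix a unit vector $\omega$. For $v\ne0$ put $v^\pm=|v|\pm v\cdot\omega$ and $v^\circ=v-(v\cdot\omega)\omega$. Then

$$v^+v^-=|v^\circ|^2,\qquad v=\tfrac12(v^+-v^-)\omega+v^\circ,\qquad |v|=\tfrac12(v^++v^-).$$

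For $p>0$ we can therefore define smooth maps of $\mathbb R^d\setminus\{0\}$, the *boost* and the *shear*, by

$$B_p:(v^+,v^\circ,v^-)\mapsto(pv^+,v^\circ,v^-/p),\qquad S^\omega_p:(v^+,v^\circ,v^-)\mapsto(v^+,pv^\circ,p^2v^-).$$

The map $B_p$ is the classical Lorentz boost of the null vector $(|v|,v)$. In the plane it acts linearly on the complex square root of $v$, the coordinate used in [17].

The key identity is $\partial_tB_{e^t}v=|B_{e^t}v|\,\omega$. When a boost is applied pointwise to the derivative of a curve, it gives $b\equiv\omega$. All terms of order two or higher in (2.1) then vanish, however curved $c$ may be. Since $|B_{e^t}v|\le e^t|v|$ for $t\ge0$, we obtain

$$\operatorname{dist}'(c',B_pc')\le2\sqrt{a_1p\,\ell_c}\qquad(p\ge1). \tag{3.1}$$

By invariance of the metric, curves may be parametrized on any compact interval $I$. Let $Z\subset I$ be closed, $A\ge1$, and $g\in L^2(I)$ with $g\ge1$. Call a function in $H^{n-1}(I)$ *$(A,g)$-bounded on $Z$* if, almost everywhere on $Z$, its derivatives of orders $0,\dots,n-2$ are bounded by $A$ and its derivative of order $n-1$ is bounded by $Ag$. Up to a change of $A$, this property survives products and composition with smooth maps on compact sets. The constants $C_A$ below do not depend on $I$, $Z$ or $g$.

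**Lemma 3.1.** *Let $(w_\tau)_{0\le\tau\le1}$ be a $C^1$ path in $H^{n-1}(I,\mathbb R^d\setminus\{0\})$ with $|w_\tau|\le A$. Assume that $w_\tau^+$ is independent of $\tau$, and that $w_\tau$ is independent of $\tau$ outside $Z$. On $Z$, assume that $w_\tau^+\ge1/A$ and that $w_\tau$ and $\partial_\tau w_\tau$ are $(A,g)$-bounded. Then*

$$\operatorname{dist}'(\delta w_0,\delta w_1)\le C_A\,\delta^{1/(2n)}\|g\|_{L^2(I)}\qquad(0<\delta\le1).$$

*Proof.* Put $\Lambda=\delta^{1/n}$ and $p=\Lambda/\delta=\Lambda^{1-n}$. We boost $\delta w_0$ by $B_p$, follow the path $B_p(\delta w_\tau)$, and boost back. By (3.1), each boost costs at most $2\sqrt{a_1A\Lambda|I|}$, and $|I|\le\|g\|_{L^2}^2$.

The middle path equals $\Lambda W_\tau$, where

$$W=\tfrac12(w^+-p^{-2}w^-)\omega+p^{-1}w^\circ,\qquad |W|=\tfrac12(w^++p^{-2}w^-).$$

Here $b=\partial_\tau W/|W|$ vanishes outside $Z$. On $Z$ we have $|W|\ge1/(2A)$. Since $\partial_\tau w^+=0$, both $|W|$ and $pb$ are $(C_A,g)$-bounded there. Thus, for $1\le i\le n$,

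$$\int|\partial_s^{i-1}b|^2ds\le C_A\Lambda^{3-2i}p^{-2}\|g\|_{L^2}^2\le C_A\Lambda\|g\|_{L^2}^2.\qquad\square$$

**Lemma 3.2.** *Let $w\in H^{n-1}(I,\mathbb R^d\setminus\{0\})$ satisfy $|w|\le A$, and let $f\in H^{n-1}(I,\mathbb R)$ vanish outside $Z$. On $Z$, assume that $|w|\ge1/A$ and that $w$ and $f$ are $(A,g)$-bounded. Then*

$$\operatorname{dist}'(\delta w,\delta e^fw)\le C_A\,\delta^{1/(2n)}\|g\|_{L^2(I)}\qquad(0<\delta\le1).$$

*Proof.* Note that $S_p^{-\omega}S_p^\omega v=p^2v$. Let $e_1,e_2$ be orthonormal. Choose a smooth partition of unity $\chi_1+\chi_2=1$ on $S^{d-1}$ with $\chi_i$ supported in $\{|T\cdot e_i|\le3/4\}$. Put $f_i=f\chi_i(w/|w|)$ and $p_i=e^{\tau f_i/2}$.

Apply $S^{e_1}_{p_1}$, $S^{-e_1}_{p_1}$, $S^{e_2}_{p_2}$, $S^{-e_2}_{p_2}$ in succession, each with $\tau$ running from $0$ to $1$. These four paths lead from $w$ to $e^fw$. On the support of $f_i$ we have $|w|\pm w\cdot e_i\ge1/(4A)$, and all the factors $p_i$ are bounded above and below. So Lemma 3.1 applies to each path. $\square$

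**Lemma 3.3.** *The completion of $(\mathcal W,\operatorname{dist}')$ contains a point $\ast$ such that $\delta v\to\ast$ as $\delta\to0$, for every $v\in\mathcal W$.*

The proof is in the appendix. From now on we write

$$R(v)=\operatorname{dist}'(v,\ast).$$

For $d=1$, differently parametrized shrinking segments have different limits, and [9, Conjecture 1.3] proposes the same description in all dimensions. Lemma 3.3 shows that these limits coincide when $d\ge2$.

### 3.2. Corners at bounded distance

The following estimate allows a curve to be regular only at a variable scale $r(\theta)$.

**Theorem 3.4.** *Let $1-1/n<q<1$ and $A\ge1$. Let $v\in\mathcal W$, and let $r:[0,1]\to(0,1]$ be 1-Lipschitz, with*

$$|v|\ge1/A,\qquad |v^{(j)}|\le Ar^{-j}\quad(0\le j\le n-2).$$

*Then, with $C$ depending only on $q$, $A$, $d$ and the metric,*

$$R(\varepsilon v)^2\le C\varepsilon^{1/n}\int_0^1\big(1+r^{2n-2}|v^{(n-1)}|^2\big)\,r^{-q}\,d\theta\qquad(0<\varepsilon\le1). \tag{3.2}$$

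*Proof.* We may replace $r$ by a comparable smooth function with $r\le1$ and $|r^{(j)}|\le C_jr^{1-j}$. A multiple of the regularized distance [14, Chapter VI, Theorem 2] from $(\theta,0)$ to the graph of $r$ has these properties, with universal constants. Put $g=1+r^{n-1}|v^{(n-1)}|$.

Fix a smooth nondecreasing $\phi$ with $\phi(x)=1$ for $x\le1$ and $\phi(x)=x$ for $x\ge2$. Define

$$v_\delta=v/\phi(r/\delta)\qquad(0<\delta\le1).$$

This shrinks the parts of the curve that are regular at scales larger than $\delta$. We have $v_1=v$. For small $\delta$ we have $v_\delta=\delta v/r$, so $\varepsilon v_\delta\to\ast$ by Lemma 3.3.

Write $v_{\delta/2}=e^fv_\delta$. The function $f=\log\phi(r/\delta)-\log\phi(2r/\delta)$ vanishes outside $Z=\{r\ge\delta/2\}$. Let $\tilde r=\delta\phi(r/\delta)$, which is comparable to $\max(r,\delta)$, and introduce the parameter $u$ with $du=d\theta/\tilde r$. In this parameter, the curve given by $\varepsilon v_\delta$ has derivative $\varepsilon\delta v$.

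On $Z$ we have $|\tilde r^{(j)}|\le C_jr^{1-j}$ and $|f^{(j)}|\le C_jr^{-j}$ for all $j\ge0$. Since $\partial_u=\tilde r\,\partial_\theta$, both $v$ and $f$ are $(C,g)$-bounded on $Z$ as functions of $u$. Lemma 3.2 gives

$$\operatorname{dist}'(\varepsilon v_\delta,\varepsilon v_{\delta/2})^2\le C(\varepsilon\delta)^{1/n}\int_0^1\frac{g^2\,d\theta}{\max(r,\delta)}\le C\varepsilon^{1/n}\delta^{\,q-1+1/n}\int_0^1g^2r^{-q}d\theta.$$

The exponent of $\delta$ is positive. Taking square roots and summing over $\delta=2^{-j}$, $j\ge0$, proves (3.2). $\square$

A *piecewise $H^n$ immersion* is a continuous curve that is an $H^n$ immersion on each closed interval of a finite partition of $[0,1]$. Arbitrary corners and reversals are allowed at the break points.

**Corollary 3.5.** *Let $\gamma$ be a piecewise $H^n$ immersion, and let $J\subset(0,1)$ be a closed interval without break points. There are $\gamma_\alpha\in\operatorname{Imm}^n$, $0<\alpha\le\alpha_0$, with the same endpoints as $\gamma$ and with $\gamma_\alpha'=\gamma'$ on $J$, such that*

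$$\gamma_\alpha\to\gamma\ \text{ in }H^1\text{ as }\alpha\to0,\qquad \sup_\alpha R(\gamma_\alpha')<\infty.$$

*In particular, the family $(\gamma_\alpha)$ is bounded for $\operatorname{dist}$.*

*Proof.* At each break point $\theta_i$ choose a smooth $p_i:[-1,1]\to\mathbb R^d\setminus\{0\}$ equal to the one-sided derivative $\gamma'(\theta_i^\pm)$ near $\pm1$. Let $\chi$ be a smooth cutoff that vanishes near $0$ and equals $1$ near $\pm1$. For $\theta=\theta_i+\alpha x$ with $|x|\le1$, replace $\gamma'(\theta)$ by

$$p_i(x)+\chi(x)\big(\gamma'(\theta)-\gamma'(\theta_i^{\pm})\big),\qquad \pm=\operatorname{sign}x.$$

This changes $\int\gamma'$ by $O(\alpha)$. Restore it by adding a fixed bump function, supported off $J$, times a vector of size $O(\alpha)$.

For small $\alpha$ the resulting derivatives are uniformly bounded above and away from zero, and they converge to $\gamma'$ in $L^2$. With $r=\min(1,\alpha+\min_i|\theta-\theta_i|)$, they satisfy the hypotheses of Theorem 3.4 with a fixed $A$. Moreover $|\gamma_\alpha^{(n)}|\le C(r^{1-n}+|\gamma^{(n)}|)$. Since $q<1$, the integral in (3.2) stays bounded. $\square$

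### 3.3. A lower bound

Bounded sets do retain some regularity. For an interval $I\subset[0,1]$, let $\ell_I$ be the length of $c|_I$, let $\bar T_I=\ell_I^{-1}\int_IT\,ds$, and define $m_I\ge0$ by

$$m_I^2=\ell_I^2-\Big|\int_IT\,ds\Big|^2=\ell_I\int_I|T-\bar T_I|^2ds.$$

**Proposition 3.6.** *On a bounded subset of $\operatorname{Imm}^n$, the sums $\sum_I m_I^{1/2}$ over finite partitions of $[0,1]$ into intervals are uniformly bounded. The constant-speed parametrizations of the curves in such a set are precompact in $H^1$ up to translation.*

*Proof.* Along a path, $\frac12\partial_tm_I^2=\ell_I\int_I(T-\bar T_I)\cdot b\,ds$. We may subtract from $b$ its mean over $I$. The Poincaré inequality then gives

$$|\partial_tm_I|\le\ell_I^{3/2}\|\partial_sb\|_{L^2(I,ds)}. \tag{3.3}$$

It also gives $m_I\le\ell_I^{3/2}\|\partial_sT\|_{L^2(I,ds)}$.

Join a fixed reference curve to a curve of the set by a path of bounded energy. At the end of the path, $m_I\le L_I^{3/2}X_I$, where

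$$L_I=\int_IM\,d\theta,\qquad X_I=\|\partial_sT(0)\|_{L^2(I,ds)}+\int_0^1\|\partial_sb\|_{L^2(I,ds)}\,dt.$$

The sum $\sum X_I^2$ is bounded in terms of the reference curve and the energy, and $\sum L_I$ is bounded by (2.2). Hölder's inequality gives $\sum m_I^{1/2}\le(\sum L_I)^{3/4}(\sum X_I^2)^{1/4}\le C$.

Now let $\gamma$ be the constant-speed parametrization, of length $\ell\le C$, and use $N$ equal intervals. The squared $L^2$ distance from $\gamma'$ to its piecewise average is

$$N\sum m_I^2\le N(\ell/N)^{3/2}\sum m_I^{1/2}\le CN^{-1/2}.$$

Hence the derivatives form a totally bounded subset of $L^2$. $\square$

**Remark 3.7.** For $n=2$, Theorem 3.4 fails for every $q<1/2$. On a smooth curve, $\sum m_I^{1/2}$ tends to $12^{-1/4}\int|\partial_sT|^{1/2}ds$ under refinement. Consider the planar unit-speed curves with tangent angle $(\theta+\alpha)^{-1}$, $0<\alpha\le1$. This integral diverges as $\alpha\to0$, so they form an unbounded set. With $r=(\theta+\alpha)^2/4$, however, the right-hand side of (3.2) stays bounded when $q<1/2$.

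## 4. Relaxed matching problem

### 4.1. From curves to shape graphs

The paths of Section 3 move the endpoints of an edge, so the neighboring edges have to follow. We give them temporary slack, a device familiar from regular homotopy theory [16].

**Lemma 4.1.** *Let $c\in\operatorname{Graph}^n(\mathcal A)$, suppose that edge $k$ is not a loop, and fix nondegenerate intervals $J_l\subset(0,1)$ for $l\ne k$. Let $v(t)$ be a path in $\mathcal W$ starting at $(c^k)'$.*

*There is a path of shape graphs from $c$ whose $k$th edge has derivative $v(t)$, up to a change of time. Its length is bounded in terms of the restrictions $(c^l)'|_{J_l}$ and of upper bounds for the edge lengths of $c$ and the length of $v$. If $\int v(1)\,d\theta=\int v(0)\,d\theta$, it can be chosen to return all vertices and all other edges to their initial state.*

*Moreover, if $\mathcal A$ has no loops, then $\operatorname{Graph}^n(\mathcal A)$ is connected.*

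*Proof.* Fix $l\ne k$. After shrinking $J_l$, choose a unit vector $\nu$ nowhere parallel to $(c^l)'$ on $J_l$. Choose $\psi\in C_c^\infty(\operatorname{int}J_l)$ with $\psi'=1$ on a subinterval $J'$. Let $\chi$ be smooth, going from $0$ to $1$, with $\chi'$ supported in $J'$. Consider

$$c^l+\sigma\psi\nu+(1-\chi)x_0+\chi x_1,\qquad \sigma\ge0,\quad x_0,x_1\in\mathbb R^d.$$

This is an immersion whenever $x_0=x_1=0$. Given $B$, it is also an immersion for $|x_0|,|x_1|\le B$ if $\sigma=\sigma_B$ is large enough. Its endpoints are displaced by $x_0$ and $x_1$.

On $J_l$ these curves form a compact finite-dimensional family, and outside $J_l$ they are only translated. The speed of a path in this family is therefore at most $C(|\dot\sigma|+|\dot x_0|+|\dot x_1|)$, with $C$ depending only on $B$ and the stated data.

Hold the initial vertex of edge $k$ fixed. By (2.2), the path $v$ moves its other vertex along a curve of Euclidean length at most a controlled constant $B$. First raise $\sigma$ to $\sigma_B$ on all other edges. Then run $v$, choosing $x_0,x_1$ to be the displacements of the corresponding vertices. If the moving vertex returns, lower $\sigma$ to $0$.

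The same construction, applied to all edges, moves the vertices to arbitrary prescribed positions. If there are no loops, the edges can then be replaced one at a time, since $\mathcal W$ is connected. $\square$

### 4.2. Targets of bounded cost

Let $\mathcal H$ be a Hilbert space continuously embedded in $C^1_0(\mathbb R^d\times S^{d-1})$. The oriented varifold of a finite family $c$ of $H^1$ curves is given by $(\mu_c|\Phi)=\sum_k\int\Phi(c^k,T^k)\,ds$. Let $\|\cdot\|_{\mathcal V}$ be the dual norm of $\mathcal H$. We call it *separating* if it vanishes on no nonzero finite signed measure.

> Given $c_0\in\operatorname{Graph}^n(\mathcal A)$ and an $H^n$ shape graph $c_1$ of any topology, the relaxed problem of [15] is
> $$\mathcal E(\lambda)=\inf\big\{E(c)+\lambda\|\mu_{c(1)}-\mu_{c_1}\|_{\mathcal V}^2\big\},$$
> where $c$ ranges over paths in $\operatorname{Graph}^n(\mathcal A)$ on $[0,1]$ with $c(0)=c_0$.

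We say that $\mathcal A$ *traces* $c_1$ if there are curves $\gamma^1,\dots,\gamma^K$, each constant or a piecewise $H^n$ immersion, that satisfy the endpoint constraints of $\mathcal A$ and have $\mu_\gamma=\mu_{c_1}$. We call $c_1$ *embedded* if it is injective on its underlying topological graph.

**Theorem 4.2.** *Let $\mathcal A$ have no loops. If $\mathcal A$ traces $c_1$, then $\sup_{\lambda>0}\mathcal E(\lambda)<\infty$. If $c_1$ is embedded and $\|\cdot\|_{\mathcal V}$ is separating, the converse holds as well.*

*Proof.* If $\|\Phi\|_{C^1}\le1$, then

$$\big|\Phi(x,v/|v|)|v|-\Phi(y,w/|w|)|w|\big|\le C\big(|v||x-y|+|v-w|\big).$$

So convergence of curves in $H^1$ implies convergence of their varifolds in $\|\cdot\|_{\mathcal V}$.

Suppose that $\gamma$ traces $c_1$. On each nonconstant edge fix a closed interval $J_k\subset(0,1)$ without break points, and let $\gamma_\alpha^k$ be given by Corollary 3.5. Leave constant edges unchanged.

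Assign distinct points of $\mathbb R^d$ to the vertices of $\mathcal A$. If $p,p'$ are assigned to the ends of edge $k$, put $z^k=(1-\chi_k)p+\chi_kp'$. Here $\chi_k(\theta)=\theta$ on constant edges. On the others, $\chi_k$ goes smoothly from $0$ to $1$ with derivative supported in $J_k$. For small $\varepsilon_0,\alpha_0$, we have $\gamma_\alpha+\varepsilon z\in\operatorname{Graph}^n(\mathcal A)$ whenever $0<\varepsilon\le\varepsilon_0$ and $0<\alpha\le\alpha_0$.

We reach these shape graphs from $c_0$ in three steps of uniformly bounded length.

1. Go to $\gamma_{\alpha_0}+\varepsilon_0z$, using connectedness.
2. Replace $\alpha_0$ by $\alpha$, one edge at a time. The curves $\gamma^k_\alpha+\varepsilon_0z^k$ are those that Corollary 3.5 constructs from $\gamma^k+\varepsilon_0z^k$, so Lemma 4.1 bounds the cost.
3. Decrease $\varepsilon$. On the nonconstant edges the speed is bounded. The other edges are segments with $\partial_s^2h=0$, and their speed is $O(\varepsilon^{-1/2})$, which is integrable.

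Since $\gamma_\alpha+\varepsilon z\to\gamma$ in $H^1$, this bounds $\mathcal E(\lambda)$ independently of $\lambda$.

Conversely, suppose that $\mathcal E$ is bounded. Then some bounded sequence in $\operatorname{Graph}^n(\mathcal A)$ has varifolds converging to $\mu_{c_1}$. Parametrize its edges at constant speed. By Proposition 3.6, along a subsequence, the part belonging to each connected component of $\mathcal A$ either converges in $H^1$ or leaves every compact set with bounded length. Define $\gamma$ as the limit in the first case and as a constant in the second. Testing against $\mathcal H\subset C_0$ and using separation gives $\mu_\gamma=\mu_{c_1}$.

A nonconstant $\gamma^k$ has constant speed, lies in the image of $c_1$, and spends zero time at its vertices. On each maximal interval where it avoids the vertices, it lies in one edge of $c_1$ and has the oriented tangent of that edge almost everywhere. It therefore runs along the edge at constant speed. Apart from those containing $0$ or $1$, each such interval covers a whole edge, so there are finitely many. Thus $\gamma^k$ is a piecewise $H^n$ immersion. $\square$

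**Remark 4.3.** Under the hypotheses of the converse, a single open curve can be matched to $c_1$ at bounded cost exactly when the directed graph of $c_1$ has an Eulerian trail. For the scale-invariant metric, one corner in a polygonal arc already makes the cost unbounded. Indeed, balls for that metric are bounded in $H^n$ with speed bounded below [15, Lemma 2.2].

## 5. Exact matching problem: non-existence of minimizers

We can now state the main result.

**Theorem 5.1.** *Suppose that some edge of $\mathcal A$ is not a loop, and let $c_0\in\operatorname{Graph}^n(\mathcal A)$. Every $\bar c$ in the connected component of $c_0$ is a $C^{n-1}$ limit of shape graphs in that component that are not joined to $c_0$ by any minimizing geodesic modulo $\mathcal G$.*

The proof compares two costs of adding narrow bumps to the target. Paths that pass close to $\ast$ can produce such bumps almost for free. Any one fixed path pays a definite multiple of their squared $H^n$ norm once they are spread finely enough. A suitable target with infinitely many generations of bumps then makes every path improvable. Grossman's ellipsoid [10] is the classical example of non-attainment through infinitely many successive shortcuts.

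The first half of the comparison is the next lemma, proved in the appendix.

**Lemma 5.2.** *Let $v\in\mathcal W$, $\nu\in\mathbb R^d$, and let $x_1,\dots,x_N\in(0,1)$ be distinct. Suppose that the real functions $F_\alpha$ are bounded in $H^n$ and supported in $\bigcup_i[x_i-\alpha,x_i+\alpha]$. Then*

$$\limsup_{\alpha\to0}R(v+F_\alpha'\nu)\le R(v).$$

### 5.1. Construction of the target

Say that edge $1$ is not a loop. After a small $H^n$ perturbation with fixed endpoints, we may assume that $\bar\gamma=\bar c^1$ is smooth. We take $\|\cdot\|_{C^j}$ to be the maximum of the sup norms of the derivatives, and write $|y|_n=\|y^{(n)}\|_{L^2}$.

Choose an open interval $J\Subset(0,1)$, a unit vector $\nu$ and an arbitrarily small $\varepsilon>0$ with the following property. For all real $y$ supported in $\bar J$ with $\|y\|_{C^{n-1}}\le\varepsilon$, the curve $\gamma_y=\bar\gamma+y\nu$ has speed uniformly bounded below, and on $J$ the component of $\nu$ normal to $\gamma_y'$ has length at least $1/2$.

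Let $c_y$ be $\bar c$ with its first edge replaced by $\gamma_y$, and put

$$D(y)=\operatorname{dist}_{\mathcal G}(c_0,c_y).$$

Since $|D(y)-D(\tilde y)|\le\operatorname{dist}(c_y,c_{\tilde y})$, the function $D$ is continuous in $H^n$.

Call $y\in C_c^\infty(J)$ *admissible* if

$$\|y\|_{C^{n-1}}<\varepsilon,\qquad |\operatorname{supp}y|<|J|/2,\qquad R(\gamma_y')<R(\bar\gamma')+1.$$

By Lemma 4.1 there is $D_0$ such that $D(y)\le D_0$ for all admissible $y$. We fix the constants

$$L_0=\Big(\max_k\sqrt{\ell_{c_0^k}}+\frac{D_0}{2\sqrt{a_1}}\Big)^2,\qquad \beta_0=\frac{8L_0}{|J|},\qquad \kappa=\frac{a_n}{32}\,\beta_0^{1-2n}. \tag{5.1}$$

Let $N\ge2$ be a power of two, and divide $J$ into $N$ equal cells. Call $F$ *$N$-spread* if $\int_I|F^{(n)}|^2\le\frac2N|F|_n^2$ for each cell $I$. A $2N$-spread function is $N$-spread. A sum of $N$-spread functions with disjoint supports is also $N$-spread.

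For admissible $y$ and $\eta>0$, let $\mathcal Y(y,N,\eta)$ be the set of admissible functions $y+F$ such that

$$F\text{ is }N\text{-spread},\qquad \operatorname{supp}F\cap\operatorname{supp}y=\emptyset,\qquad|\operatorname{supp}F|<\eta.$$

This set contains $y$ and has two further properties.

**(a)** If $\tilde y\in\mathcal Y(y,N,\eta)$ and $\tilde N\ge N$, then $\mathcal Y(\tilde y,\tilde N,\tilde\eta)\subset\mathcal Y(y,N,\eta)$ for all small $\tilde\eta$. This follows from the two observations on spread functions.

**(b)** For each $\sigma>0$, the set contains some $y+F$ with $|F|_n^2=\sigma$ and $|D(y+F)-D(y)|\le C_0\sqrt\sigma$. The constant $C_0$ is independent of $y,N,\eta,\sigma$.

To prove (b), note that at least $N/2$ cells have an interior point outside $\operatorname{supp}y$. Choose such points $x_i$ in $N/2$ distinct cells. Take $Y\in C_c^\infty(-1,1)$ with $\|Y^{(n)}\|_{L^2}^2=2\sigma/N$, and put

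$$F(x)=\sum_i\alpha^{n-1/2}\,Y\big((x-x_i)/\alpha\big).$$

For small $\alpha$, this function is $N$-spread with $|F|_n^2=\sigma$. Lemma 5.2 and $\|F\|_{C^{n-1}}=O(\sqrt\alpha)$ show that $y+F\in\mathcal Y(y,N,\eta)$.

Along the segment $c_{y+\tau F}$, the velocity is supported where $y$ vanishes. There the $n$th derivative of the curve is $\bar\gamma^{(n)}+\tau F^{(n)}\nu$. Since $\|F\|_{C^{n-1}}\le\min(\varepsilon,|F|_n)$, formula (2.3) bounds the speed by $C_0|F|_n$. This proves (b).

We now nearly maximize

$$\Psi(y)=D(y)^2-\kappa|y|_n^2$$

over nested sets, following the idea behind the principles of Ekeland and Brézis–Browder [4, 7]. Start with $\mathcal Y_0=\mathcal Y(0,2,1)$. For $j\ge1$, make the following choices.

1. Choose $y_j\in\mathcal Y_{j-1}$ with $\Psi(y_j)\ge\sup_{\mathcal Y_{j-1}}\Psi-4^{-j}$.
2. Choose $\eta_j$ so small that $\mathcal Y(y_j,2^j,\eta_j)\subset\mathcal Y_{j-1}$ and
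$$(1+\|\gamma_{y_j}\|_{C^{n+1}})\sqrt{\eta_j}\le4^{-j},\qquad \max_k\sup_{|S|\le\sqrt{\eta_j}}\|(c_0^k)^{(n)}\|_{L^2(S)}\le4^{-j}. \tag{5.2}$$
3. Choose $\tilde y_j\in\mathcal Y(y_j,2^j,\eta_j)$ by (b) with $\sigma=2^{-j}$. By (a), choose $\mathcal Y_j=\mathcal Y(\tilde y_j,2^j,\tilde\eta_j)\subset\mathcal Y(y_j,2^j,\eta_j)$.

These choices give

$$\Psi(y_{j+1})\ge\Psi(\tilde y_j)-4^{-j-1}\ge\Psi(y_j)-C2^{-j/2}.$$

So $\Psi(y_j)$ is bounded below. Since $D\le D_0$, the norms $|y_j|_n$ are bounded. The increments $y_{j+1}-y_j$ have disjoint supports, so $y_j$ converges in $H^n$ to some $y$ with $\|y\|_{C^{n-1}}\le\varepsilon$. Our target is $c_y$. The segment $c_{\tau y}$ shows that it lies in the component of $\bar c$.

Put $z_j=y-y_j$ and $\tau_j=|z_j|_n^2$. Let $S_j$ be the union of the supports of $y_{i+1}-y_i$ over $i\ge j$. Then

$$2^{-j}\le\tau_j\le C,\qquad |S_j|\le\eta_j,\qquad S_j\cap\operatorname{supp}y_j=\emptyset,\qquad z_j\text{ is }2^j\text{-spread}.$$

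The derivatives of $z_j$ of orders $0,\dots,n$ vanish almost everywhere off $S_j$, and $|y|_n^2=|y_j|_n^2+\tau_j$. Finally, $y$ is an $H^n$ limit of elements of $\mathcal Y_{j-1}$, so $\Psi(y)\le\Psi(y_j)+4^{-j}$. That is,

$$D(y)^2\le D(y_j)^2+\kappa\tau_j+4^{-j}. \tag{5.3}$$

### 5.2. Proof of Theorem 5.1

Suppose that a minimizing geodesic modulo $\mathcal G$ joins $c_0$ to $c_y$. Parametrize it on $[0,1]$ at constant speed, so that its energy is $D(y)^2\le D_0^2$. After applying an isometry, it starts at a rigidly moved and relabeled copy of $c_0$ in $\mathcal G\cdot c_0$ and ends at a reparametrization of $c_y$.

Let $c(t)$ denote its first edge. Then $c(1)=\gamma_y\circ\varphi$, with $\varphi=\operatorname{id}$ if reparametrizations are not included in $\mathcal G$. Put

$$U(\theta)=\int_0^1|\partial_s^nh|^2\,|c'|\,dt,\qquad S=\varphi^{-1}(S_j).$$

From now on $j$ is large, and constants $C$ may depend on the path but not on $j$. In particular $|S|\le C\eta_j\le\sqrt{\eta_j}$.

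*Step 1: removing the work done on $S$.* For $f\in H^n$, let $f_S$ be the $n$-fold primitive from $0$ of $\mathbf 1_Sf^{(n)}$, and define

$$Pf(\theta)=f(\theta)-f_S(\theta)+\theta f_S(1).$$

The linear operator $P$ preserves both endpoint values, and

$$(Pf)^{(n)}=\mathbf 1_{S^c}f^{(n)},\qquad \|Pf-f\|_{C^{n-1}}\le2|S|^{1/2}\|f^{(n)}\|_{L^2(S)}.$$

So replacing $c(t)$ by $Pc(t)$ gives another path of shape graphs. Also, $P\varphi$ is a reparametrization, equal to the identity if $\varphi$ is.

We compare energies using (2.3). The density $|c'|$ changes uniformly by $O(|S|^{1/2})$. The terms $\partial_s^ih$ with $i<n$ change uniformly by $O(|S|^{1/2}\|h\|_{H^n})$. Off $S$, the term $\partial_s^nh$ changes by at most

$$C|S|^{1/2}\big(|h^{(n)}|+(1+|c^{(n)}|)\|h\|_{H^n}\big).$$

On $S$, only $Q_n$ remains, and it is $O(\|h\|_{H^n})$. Hence the new path has energy at most

$$D(y)^2-a_n\int_SU\,d\theta+C4^{-j}.$$

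Next we correct its ends. Writing $\gamma_j=\gamma_{y_j}$, we claim that

$$\|Pc(0)-c(0)\|_{H^n}+\|Pc(1)-\gamma_j\circ P\varphi\|_{H^n}\le C4^{-j}. \tag{5.4}$$

The first term is controlled by (5.2). For the second, we have $\|z_j\|_{C^{n-1}}\le\sqrt{\eta_j\tau_j}$. The estimate for $P$ therefore bounds the difference in $C^{n-1}$ by $C(1+\|\gamma_j\|_{C^n})\sqrt{\eta_j}$. It remains to compare the $n$th derivatives.

- On $S$, we have $(Pc(1))^{(n)}=0$ and $(P\varphi)^{(n)}=0$. The difference is at most $C\|\gamma_j\|_{C^n}$.
- Off $S$, we have $(Pc(1))^{(n)}=(\gamma_j\circ\varphi)^{(n)}$ and $(P\varphi)^{(n)}=\varphi^{(n)}$. By the chain rule, the difference is at most $C\|\gamma_j\|_{C^{n+1}}\sqrt{\eta_j}\,(1+|\varphi^{(n)}|)$.

Together with (5.2), this proves (5.4).

The two curves in each pair in (5.4) have the same endpoints. As $j\to\infty$, they converge in $H^n$ to $c(0)$ and to $c(1)$ respectively. The straight segments joining them thus have length $O(4^{-j})$. Adding these segments to the new path gives a competitor for $D(y_j)$, and so

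$$D(y_j)^2\le D(y)^2-a_n\int_SU\,d\theta+C4^{-j}. \tag{5.5}$$

*Step 2: a lower bound for that work.* Let $\xi=c^{(n)}$ and $\xi^\perp=\xi-(T\cdot\xi)T$. For almost every $\theta$, these are absolutely continuous in $t$. The formula for $\partial_tT$ and (2.3) give

$$\tfrac12\partial_t|\xi^\perp|^2=\xi^\perp\cdot\big(h^{(n)}-(T\cdot\xi)b\big)=|c'|^n\,\xi^\perp\cdot(\partial_s^nh-Q_n).$$

Integrating in time and using the Cauchy–Schwarz inequality, we get

$$|\xi^\perp(1)|\le|\xi(0)|+C+M^{n-1/2}\sqrt U.$$

By the chain rule, $\xi(1)$ is the sum of $(\gamma_y^{(n)}\circ\varphi)(\varphi')^n$, the tangential term $(\gamma_y'\circ\varphi)\varphi^{(n)}$, and bounded terms. On $S_j$ we have $\gamma_y^{(n)}=\bar\gamma^{(n)}+z_j^{(n)}\nu$. Hence, on $S$,

$$|\xi^\perp(1)|\ge\tfrac12|z_j^{(n)}\circ\varphi|\,(\varphi')^n-C.$$

Combining the two inequalities gives

$$|z_j^{(n)}\circ\varphi|^2(\varphi')^{2n}\le8M^{2n-1}U+C(1+|\xi(0)|^2)\quad\text{on }S.$$

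Let $\beta=(M/\varphi')\circ\varphi^{-1}$. Divide by $M^{2n-1}$, integrate over $S$ and use (5.2). This yields

$$\int_J|z_j^{(n)}|^2\beta^{1-2n}\,dx\le8\int_SU\,d\theta+C4^{-j}. \tag{5.6}$$

The function $\beta$ is continuous, and $\int_0^1\beta\,dx=\int_0^1M\,d\theta\le L_0$ by (2.2). Divide $J$ into $N=2^j$ cells. For large $j$, uniform continuity shows that $\beta>\beta_0/2$ throughout any cell on which $\max\beta>\beta_0$. By (5.1) there are at most $N/4$ such cells.

Since $z_j$ is $N$-spread, these cells carry at most half of $\tau_j$. So the left-hand side of (5.6) is at least $\frac12\beta_0^{1-2n}\tau_j$, and therefore

$$a_n\int_SU\,d\theta\ge2\kappa\tau_j-C4^{-j}. \tag{5.7}$$

*Step 3: conclusion.* Inequalities (5.3), (5.5) and (5.7) give $\kappa\tau_j\le C4^{-j}$ for all large $j$. This contradicts $\tau_j\ge2^{-j}$. Since $\varepsilon$ was arbitrarily small, the theorem follows. $\square$

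### 5.3. Completeness properties

**Theorem 5.3.** *For every $\mathcal A$ and every choice of $\mathcal G$, the following are equivalent:*

1. *$\operatorname{Graph}^n(\mathcal A)$ is metrically complete;*
2. *$\operatorname{Graph}^n(\mathcal A)$ is geodesically complete;*
3. *any two shape graphs in the same connected component are joined by a minimizing geodesic modulo $\mathcal G$;*
4. *every edge of $\mathcal A$ is a loop.*

*Proof.* Assume 4. On a loop we have $m_{[0,1]}=\ell$, so (3.3) shows that $\ell^{-1/2}$ is Lipschitz, as it is for closed curves [6]. Lemma 2.1 therefore applies on every ball. Its first part gives 1. For strong metrics, 1 implies 2 [12, VIII, Proposition 6.5].

For 3, apply the second part of Lemma 2.1 to a minimizing sequence of paths ending at $g_j\cdot c_1$. Along a subsequence the relabelings are constant. The rigid motions are bounded, so we may assume that they converge. On each edge the reparametrization is $s^{-1}\circ s_j$, where $s$ and $s_j$ are the arc length functions of the target edge and of the final curve. It converges to $s^{-1}\circ s_\infty$, which is an $H^n$ diffeomorphism because the limiting final curve is an $H^n$ immersion. So the limit path ends in $\mathcal G\cdot c_1$ and is minimizing.

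Now assume that 4 fails. Then 3 fails by Theorem 5.1. It remains to disprove 2, which also disproves 1.

Fix $c_0$, let $\ell_{\min}$ be the length of the shortest edge, and put

$$\rho_\eta=\operatorname{dist}(c_0,\{\ell_{\min}\le\eta\}),\qquad \rho=\sup_{\eta>0}\rho_\eta.$$

We have $\rho>0$ because $\sqrt{\ell_{\min}}$ is Lipschitz. We have $\rho<\infty$ by Lemmas 3.3 and 4.1.

Take unit-speed paths from $c_0$ to $\{\ell_{\min}\le1/j\}$ whose lengths tend to $\rho$. For $t<\rho$, choose $\eta$ with $\rho_\eta>t$. On $[0,t]$ these paths stay in $\{\ell_{\min}>\eta\}$. Lemma 2.1 and a diagonal argument produce a limit path $\Gamma$ on $[0,\rho)$ with speed at most $1$ and

$$\sqrt{\ell_{\min}(\Gamma(t))}\le\frac{\rho-t}{2\sqrt{a_1}}.$$

It follows that $\rho_\eta\le\operatorname{dist}(c_0,\Gamma(t))+\rho-t$ for every $\eta$. Hence $\operatorname{dist}(c_0,\Gamma(t))=t$. So $\Gamma$ is minimizing with unit speed, and is therefore a geodesic. Its shortest edge length tends to zero, so it cannot be continued to time $\rho$. $\square$

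## 6. Conclusion and outlook

For $n,d\ge2$, the completeness properties proved in [15] for scale-invariant metrics carry over to positive constant coefficients only when every edge is a loop. Any other edge can approach collapse, be reshaped at small cost, and grow back. This removes minimizing geodesics for a $C^{n-1}$-dense set of targets. For loop-free sources, it also lets the relaxed model form corners and contract edges at bounded cost.

Several questions remain open. The targets in Theorem 5.1 are only shown to be of class $H^n$, and we do not know whether minimizing geodesics modulo reparametrizations and translations can fail to exist between smooth connected shape graphs. We have not decided when the relaxed problem has a minimizer for fixed $\lambda$, nor determined the full metric completion. Finally, we have shown the exponent in Theorem 3.4 to be sharp only for $n=2$.

## Appendix A. Proof of Lemmas 3.3 and 5.2

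*Proof of Lemma 3.3.* Fix $v\in\mathcal W$. Lemma 3.2 with constant $f$ gives

$$\operatorname{dist}'(\delta v,\tilde\delta v)\le C_v\,\delta^{1/(2n)}\qquad(\delta/2\le\tilde\delta\le\delta\le1).$$

Summing dyadically shows that $\delta v$ has a limit in the completion. Since $\mathcal W$ is connected, it suffices to show that this limit is locally constant in $v$.

Choose a smooth partition of unity $\psi_1,\dots,\psi_m$ on $[0,1]$ and unit vectors $\omega_i$ with $v\cdot\omega_i>0$ on $Z_i=\operatorname{supp}\psi_i$. Every $\tilde v$ near $v$ satisfies the same inequalities, and so do all pointwise convex combinations of $v$ and $\tilde v$. Put $v_i=v+(\psi_1+\dots+\psi_i)(\tilde v-v)$, so that $v_0=v$ and $v_m=\tilde v$.

Let $u_\tau$ be the segment from $v_{i-1}$ to $v_i$. Using the axis $\omega_i$, define $w_\tau=(u_0^+/u_\tau^+)u_\tau$ near $Z_i$, and $w_\tau=u_0$ off $Z_i$. The two definitions agree where they overlap. Lemma 3.1 applies to $w_\tau$ with $g=1+|v^{(n-1)}|+|\tilde v^{(n-1)}|$. Lemma 3.2 then leads from $w_1$ to its positive multiple $v_i$. Hence $\operatorname{dist}'(\delta v_{i-1},\delta v_i)\to0$ for each $i$. $\square$

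*Proof of Lemma 5.2.* The assumptions imply $\|F_\alpha\|_{C^{n-1}}=O(\sqrt\alpha)$. Fix $0<\delta\le1$ and a unit vector $e_1$. Take a $C^1$ path $c(t)$ in $\operatorname{Imm}^n$ with $c'(0,\cdot)=v$ and $c'(1,\cdot)\equiv\delta e_1$, whose length in $\mathcal W$ is at most $R(v)+R(\delta e_1)+\delta$.

We transport the bumps along this path. Let $\zeta_i$ solve

$$\dot\zeta_i=\big(T(t,x_i)\cdot\zeta_i\big)\,b(t,x_i),\qquad\zeta_i(0)=\nu.$$

Put $c_\alpha(t)=c(t)+F_\alpha\zeta_i(t)$ near $x_i$, and $c_\alpha=c$ elsewhere. Then $c_\alpha\to c$ and $\partial_tc_\alpha\to\partial_tc$ in $C^{n-1}$, uniformly in $t$. In particular $c_\alpha(t)$ is an immersion for small $\alpha$.

Near $x_i$, the top-order bracket in (2.3) for $c_\alpha$ is

$$\big[h^{(n)}-(T_\alpha\cdot c^{(n)})b_\alpha\big]+F_\alpha^{(n)}\big[\dot\zeta_i-(T_\alpha\cdot\zeta_i)b_\alpha\big].$$

The first term converges in $L^2$ to its unperturbed value. By the equation for $\zeta_i$, the bracket in the second term tends to zero uniformly on $[x_i-\alpha,x_i+\alpha]$. Since $F_\alpha^{(n)}$ is bounded in $L^2$, the second term tends to zero in $L^2$. Both limits are uniform in $t$. So the length of $c_\alpha$ in $\mathcal W$ converges to that of $c$.

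The path $c_\alpha'$ starts at $v+F_\alpha'\nu$. It ends at $\delta v_\alpha$, where $v_\alpha=e_1+\delta^{-1}F_\alpha'\zeta_i(1)$ near $x_i$ and $v_\alpha=e_1$ elsewhere. Fix $q$ as in Theorem 3.4, and put $r=\min(1,\alpha+\min_i|\theta-x_i|)$. For small $\alpha$, the theorem applies to $v_\alpha$ with $A=2$. We have $\int r^{-q}\le C_N$, with $C_N$ independent of $\delta$ and $\alpha$. Also,

$$\int_0^1r^{2n-2-q}|v_\alpha^{(n-1)}|^2\,d\theta\le C_\delta\,\alpha^{2n-2-q}\longrightarrow0.$$

Consequently,

$$\limsup_{\alpha\to0}R(v+F_\alpha'\nu)\le R(v)+R(\delta e_1)+\delta+C\sqrt{C_N}\,\delta^{1/(2n)}.$$

Letting $\delta\to0$ completes the proof. $\square$
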